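# When Does the Distance Bias of Token-Aware Phase Attention Return?

Claude

*Autonomous unpublished manuscript*

## Abstract

The intrinsic distance bias of Token-Aware Phase Attention (TAPA) decays to zero when queries and keys have a smooth density. Over a vocabulary of $V$ tokens the bias is almost periodic, so it must come back. We determine when. For generic embeddings and every polynomial phase that is not of the form $f(q)+g(k)$, the first return to a fixed level occurs at distance $\exp(\Theta(V^2))$. We find its exact scale, including the prefactor, and prove a Weibull limit law. Thus a phase with $O(V)$ parameters behaves like $V^2$ independent frequencies, even in one phase dimension. Linear phases return by distance $\exp(O(V))$. For non-uniform token statistics we determine the largest bias at every context length, and we compute the return distance under Zipf's law.

## 1 Introduction

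Wang, Shen, Munos, Zhan and Tian [1] compare positional encodings through their *intrinsic distance bias*, the attention score at a given distance averaged over token content. For Rotary Positional Embedding (RoPE) [2], they use Weyl's criterion to show that a large bias recurs forever. For their encoding TAPA, they use stationary phase to show that the bias tends to zero.

The second argument requires a density, and the first layer of a language model sees only finitely many vectors. There TAPA's bias is a finite sum of cosines, and the recurrence argument against RoPE applies to it too. The smooth model also leaves the choice of phase unexplained. Under a Schwartz density a linear phase makes the bias decay faster than every power, yet the quadratic phase performs better in the experiments of [1].

We therefore ask: **over a finite vocabulary, how long does TAPA stay unbiased, and how does the answer depend on the phase?**

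There are two plausible answers. The bias has $V^2$ frequencies, which suggests a return distance exponential in $V^2$. But these frequencies are functions of only $O(V)$ parameters. For the quadratic phase they form a matrix of bounded rank, which suggests a distance exponential in $V$.

Both answers occur. Separable phases $f(q)+g(k)$ give $\exp(\Theta(V))$ (Theorem 2.2). Every other polynomial phase gives $\exp(\Theta(V^2))$, with the same exponent, prefactor and limit law as independent frequencies (Theorem 3.1). To our knowledge, this limit law is new even in the independent case. Theorem 3.2 covers all token statistics in which no token dominates.

The main tool is a comparison principle. Adding independent noise of size $\exp(-V^{3/2})$ to the $V^2$ frequencies barely changes the relevant large-deviation probabilities, uniformly in the distances involved.

## 2 Theoretical Estimates for a Finite Vocabulary

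### 2.1 Background

Write $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$. As in [1], queries and keys are split into amplitude and phase coordinates.

**Notation 2.1.** There are $V$ tokens and $N=V^2$ ordered pairs $\nu=(i,j)$. Token $i$ has phase coordinates $(q_i,k_i)\in\mathbb R^r\times\mathbb R^r$, where $r\ge1$ is fixed. The pair $(i,j)$ has probability $p_{ij}$, amplitude $a_{ij}$ and frequency $\omega_{ij}=\phi(q_i,k_j)$. Its TAPA score at distance $\Delta$ is $a_{ij}\cos(2\pi\Delta^\alpha\omega_{ij})$. With $w_{ij}=p_{ij}a_{ij}$, the intrinsic distance bias is
$$
\beta(\Delta)=S(\Delta^\alpha),\qquad S(t)=\sum_\nu w_\nu\cos(2\pi t\omega_\nu).
$$

The weights are deterministic, may have either sign, and are normalized by $\sum_\nu|w_\nu|=1$. The largest share of a single token is
$$
\delta=\max_i\sum_{\nu\ni i}|w_\nu|.
$$
We call the weights *balanced* if $|w_\nu|\le B/N$ for a fixed $B$. In that case $\delta\le 2B/V$. We call $\phi$ *separable* if $\phi(q,k)=f(q)+g(k)$.

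**Generic embeddings.** Throughout, the vectors $(q_i,k_i)$ are independent across tokens. Their densities satisfy
$$
\rho_i(x)+|\nabla\rho_i(x)|\le C_n(1+|x|)^{-n}\quad\text{for every }n,
$$
uniformly in $i$ and $V$. The phase $\phi$ is a fixed polynomial. If the densities are supported in a fixed ball, we also allow any real-analytic $\phi$ on $\mathbb R^{2r}$.

The query and key of one token may be correlated. The assumption covers Gaussian initialization, and also any bounded table of trained vectors perturbed by independent Gaussian noise of fixed size. Probabilities refer to one draw of the table, which is then used at all distances.

### 2.2 The Bias Horizon

**Definition 2.1.** For $0<\epsilon<1$, the *bias horizon* is
$$
H_\epsilon=\min\{\Delta\in\mathbb N:\ \Delta\ge\Delta_0,\ \beta(\Delta)\ge\epsilon\}.
$$

The integer $\Delta_0$ excludes the initial decay. It is sufficiently large but independent of $V$. Negative returns are covered by replacing $w$ with $-w$.

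For RoPE with head dimension $D$, the bias has the form $\operatorname{Re}\sum_{d<D/2}c_d\,\mathbf e(\Delta\theta_d)$. We normalize it by $\sum_d|c_d|=1$ and define $H_\epsilon$ in the same way. The following elementary bounds give the scales for comparison.

**Theorem 2.2 (Forced Return).** *Suppose $\beta(0)\ge\epsilon+\gamma$ for a fixed $\gamma>0$, and let $0<\alpha<1$.*

1. *For RoPE, $H_\epsilon\le\Delta_0\lceil2\pi/\gamma\rceil^{D/2}$.*
2. *For TAPA with balanced weights and a non-constant separable phase, $e^{cV}\le H_\epsilon\le e^{CV}$ with probability tending to one as $V\to\infty$.*
3. *For TAPA with any measurable phase satisfying $\mathbb E|\omega_\nu|=O(1)$, we have $H_\epsilon\le e^{CV^2}$ with probability tending to one.*

The proof is in Appendix A.

## 3 TAPA with a Non-Separable Phase

Let $I_n$ denote the modified Bessel functions, so that $e^{y\cos2\pi x}=\sum_nI_n(y)\mathbf e(nx)$. Put
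$$
A=I_1/I_0,\qquad \Lambda(\lambda)=\sum_\nu\log I_0(\lambda w_\nu).
$$
The function $\Lambda'$ increases from $0$ to $1$ on $[0,\infty)$.

**Theorem 3.1 (Law of the Horizon).** *Let $\phi$ be non-separable, let the weights be balanced, and let $0<\alpha<1$. Define $\lambda$ by $\Lambda'(\lambda)=\epsilon$, and set*
$$
J=\lambda\epsilon-\Lambda(\lambda),\qquad
\bar\Omega=\sum_\nu|w_\nu|A(\lambda|w_\nu|)\,\mathbb E\omega_\nu^2,\qquad
T_\epsilon=e^{J}\sqrt{\lambda\Lambda''(\lambda)/\bar\Omega}.
$$
*Then $J\asymp V^2$ and $T_\epsilon\asymp e^J$. For every $x>0$,*
$$
\lim_{V\to\infty}\mathbb P\big(H_\epsilon^{\alpha}>xT_\epsilon\big)=e^{-x}.
$$

Equivalently, $H_\epsilon/T_\epsilon^{1/\alpha}$ converges to the Weibull law with shape $\alpha$.

**The quadratic phase.** Take $\phi=q^\top k/\sqrt r$, independent standard Gaussian queries and keys, and $|w_\nu|=V^{-2}$. If $A(y)=\epsilon$, then
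$$
T_\epsilon=\sqrt{yA'(y)/\epsilon}\;\exp\big(V^2(y\epsilon-\log I_0(y))\big).
$$
The exponent is $(\epsilon^2+O(\epsilon^4))V^2$. The formula does not involve $r$.

**Richer phases.** Higher-order phases are proposed in [1] for future study. The exponent $J$ depends on neither $\phi$ nor the embedding densities. Hence replacing the quadratic phase by another non-separable polynomial changes the scale of the horizon by only a bounded factor.

Natural token frequencies are far from balanced. For general weights define
$$
M(\ell)=\inf_{\lambda>0}\frac{\ell+\Lambda(\lambda)}{\lambda}.
$$

**Theorem 3.2 (Largest Bias at Every Length).** *Let $\phi$ be non-separable and let $\alpha,\tau>0$. For every sufficiently large $\Delta_0$ there is $\delta_0>0$ such that the following holds for all $V$ and all weights with $\delta\le\delta_0$. With probability at least $1-\tau$, simultaneously for all $L\ge\Delta_0$,*
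$$
\Big|\max_{\Delta_0\le\Delta\le L}\beta(\Delta)-M\big(\min(\alpha,1)\log L\big)\Big|\le\tau .
$$

**Corollary 3.3 (Zipf's Law).** *Let $\phi$ be non-separable, let $\alpha>0$, and let $|w_{ij}|$ be proportional to $1/(ij)$. Then, in probability,*
$$
\frac{\log\log H_\epsilon}{\log V}\longrightarrow
\begin{cases}\sqrt{2\epsilon},&\epsilon\le1/2,\\ 2-\sqrt{2(1-\epsilon)},&\epsilon\ge1/2.\end{cases}
$$

These results are proved in Appendices B, C and D.

**Independent frequencies.** The proofs use the dependence structure only in Lemma B.2 and in bounded-difference estimates. Both steps remain valid for independent $\omega_\nu$ with uniformly bounded moments of each order and $|\mathbb E\,\mathbf e(u\omega_\nu)|\le C|u|^{-\kappa}$. So Theorems 3.1 and 3.2 hold in that model with the same formulas.

**Scope.** The results concern pre-softmax scores of context-independent embeddings in exact arithmetic. They order RoPE, linear TAPA and quadratic TAPA as the long-context experiments of [1] do. They are asymptotic, however, and do not predict the perplexities measured there.

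## 4 Related Work

**Theory of positional encodings.** TAPA and the intrinsic distance bias are due to [1]. Men et al. [3] and Wu, Du and Peng [4] derive context-length limits for RoPE. These concern $D/2$ fixed rotary frequencies, whereas ours depend on the tokens.

**Recurrence of trigonometric sums.** Kac [5] studied the long-run crossing frequency of a sum with linearly independent frequencies. Allahverdyan, Balian and Nieuwenhuizen [6, Appendix C] estimate the mean delay between large returns for independent random frequencies, and the Bessel exponent already appears there. A mean delay does not determine the first return. Csörgő and Totik [7] identified $\log T=o(n)$ as the range of uniform consistency of the empirical characteristic function of $n$ independent samples.

The closest first-return result we know is that of Kotowski and Oszmaniec [8]. For $d$ independent uniform energies, they determine the return time to a small neighborhood up to a factor $C^d$. They also observe that additive spectra recur sooner, which is the mechanism of Theorem 2.2(2). For cosine sums, Theorem 3.1 gives the exact scale and the limit distribution, at every level, and allows strongly dependent frequencies.

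**Limit laws.** In fixed dimension, hitting times of integrable flows are described by random lattices [9]. Poisson statistics arise for random lattices of large dimension [10]. Marchal [11] conjectured an exponential law for a different return problem, in which all eigenvalues of a random unitary matrix return together. We do not address that conjecture.

**Methods.** Lemma B.1 is an elementary variant of Hörmander's oscillatory integral estimate [12]. Lemma B.2 adapts the edge-by-edge proof of the graph counting lemma [13]. We need its error to be relative, with a loss exponential in the degree rather than in the number of edges. The prefactor combines Rice's upcrossing computation with Bahadur–Rao tilting. Appendix C uses the truncated second moment method familiar from the random energy model.

## References

[1] Y. Wang, S. Shen, R. Munos, H. Zhan, Y. Tian. Positional encoding via token-aware phase attention. arXiv:2509.12635.

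[2] J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. arXiv:2104.09864.

[3] X. Men et al. Base of RoPE bounds context length. arXiv:2405.14591.

[4] Y. Wu, Y. Du, H. Peng. RoPE at the end of its rope? Theory, diagnosis, and mitigation of long-context failures. arXiv:2609.39929.

[5] M. Kac. On the distribution of values of trigonometric sums with linearly independent frequencies. *Amer. J. Math.* 65 (1943).

[6] A. Allahverdyan, R. Balian, T. Nieuwenhuizen. Understanding quantum measurement from the solution of dynamical models. arXiv:1107.2138.

[7] S. Csörgő, V. Totik. On how long interval is the empirical characteristic function uniformly consistent? *Acta Sci. Math. (Szeged)* 45 (1983).

[8] M. Kotowski, M. Oszmaniec. Tight bounds on recurrence time in closed quantum systems. arXiv:2601.10409.

[9] C. Dettmann, J. Marklof, A. Strömbergsson. Universal hitting time statistics for integrable flows. arXiv:1606.04068.

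[10] A. Södergren. On the Poisson distribution of lengths of lattice vectors in a random lattice. *Math. Z.* 269 (2011).

[11] O. Marchal. Matrix models, Toeplitz determinants and recurrence times for powers of random unitary matrices. arXiv:1412.3085.

[12] L. Hörmander. Oscillatory integrals and multipliers on $FL^p$. *Ark. Mat.* 11 (1973).

[13] L. Lovász, B. Szegedy. Limits of dense graph sequences. *J. Combin. Theory Ser. B* 96 (2006).

## A Proof of Theorem 2.2

Positive constants $c,C$ may depend on the fixed parameters, but never on $V$. We first record two facts used throughout.

First, $S$ has Lipschitz constant at most $2\pi\sum|w_\nu\omega_\nu|$, which has bounded mean.

Second, for weights with $|v_\nu|\le|w_\nu|$, write $S_v(t)=\sum v_\nu\cos2\pi t\omega_\nu$. Changing token $i$ changes $S_v(t)$ by at most $2\sum_{\nu\ni i}|w_\nu|$. McDiarmid's inequality therefore gives
$$
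\mathbb E\,e^{\mu(S_v(t)-\mathbb ES_v(t))}\le e^{\delta\mu^2}\qquad(\mu\in\mathbb R).\tag{1}
$$

*Upper bounds.* By Dirichlet's theorem, for real $\xi_1,\dots,\xi_n$ and an integer $Q\ge1$, there is an integer $1\le l\le Q^n$ with every $l\xi_a$ within $1/Q$ of an integer. Applying this to the numbers $\Delta_0\theta_d$ proves part 1.

For part 2, apply it to the $2V$ numbers $Vf(q_i)$ and $Vg(k_j)$. For part 3, apply it to the $V^2$ numbers $V\omega_\nu$. With $Q=\lceil8\pi/\gamma\rceil$, both cases give $S(lV)\ge\epsilon+\gamma/2$. The gaps of $\{\Delta^\alpha\}$ beyond $V$ tend to zero. So the Lipschitz bound gives a return at some $\Delta\le(lV)^{1/\alpha}+1$, with probability tending to one.

*Lower bound in part 2.* Since $\nabla\phi\ne0$ almost everywhere, $\phi$ maps absolutely continuous measures to absolutely continuous measures. The densities of $(q_i,k_j)$ form a precompact subset of $L^1$. By the Riemann–Lebesgue lemma, $|\mathbb ES(t)|\le\epsilon/4$ for all $t\ge t_0$, uniformly in $V$.

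By (1), $\mathbb P(\beta(\Delta)\ge\epsilon)\le e^{-cV}$ for every $\Delta\ge\Delta_0$. A union bound over $\Delta\le e^{cV/2}$ finishes the proof. ∎

## B Proof of Theorem 3.1

From now on $\phi$ is non-separable, and $|\cdot|$ denotes the $\ell^1$ norm of a vector. We use three lemmas, proved in Appendices E–G. They hold for all weights with $\sum|w_\nu|\le1$.

**Lemma B.1.** *There is $\kappa\in(0,1]$ such that, for all $i,j$ and $u\neq0$,*
$$
|\mathbb E[\mathbf e(u\omega_{ij})FG]|\le C|u|^{-\kappa}.
$$
*Here $F,G$ are any measurable functions of the coordinates of tokens $i$ and $j$, bounded by $1$, such that $F$ does not involve $k_j$ and $G$ does not involve $q_i$.*

Fix $R\ge2$. Let $g_\nu$ be uniform on $[-1,1]$ and let $U_\nu^a$ be uniform on $[0,1]$, all independent of each other and of the table. Define the *perturbed* and *stationary* sums
$$
\tilde S(t)=\sum_\nu w_\nu\cos2\pi t(\omega_\nu+g_\nu/R),\qquad
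\bar S_a(u)=\sum_\nu w_\nu\cos2\pi(U_\nu^a+u\omega_\nu).
$$
The real function $\psi(u)=\mathbb E\,\mathbf e(ug_\nu/R)$ satisfies
$$
|1-\psi(u)|\le C\min(1,|u|/R),\qquad|\psi(u)|\le\min(1,R/|u|).\tag{2}
$$

Call $t=(t_1,\dots,t_m)$ *free* if $|n\cdot t|\ge R^2$ for every $n\in\mathbb Z^m$ with $0<|n|\le R$. For times $s_1,\dots,s_d$, write $\mathbf S=(S(s_b))_b$ and $\tilde{\mathbf S}=(\tilde S(s_b))_b$.

**Lemma B.2.** *For all real $s_1,\dots,s_d$ and all $z\in\mathbb C^d$,*
$$
\big|\mathbb Ee^{z\cdot\mathbf S}-\mathbb Ee^{z\cdot\tilde{\mathbf S}}\big|\le(e^\eta-1)\,\mathbb Ee^{\operatorname{Re}z\cdot\tilde{\mathbf S}},\qquad
\eta=C_d|z|(1+\delta|z|)^de^{4\delta|\operatorname{Re}z|}R^{-\kappa}.
$$
*If $t$ is free and $s_b=t_{a(b)}+u_b$ with $|u_b|\le1$, the same bound holds with $\tilde{\mathbf S}$ replaced by $\bar{\mathbf S}=(\bar S_{a(b)}(u_b))_b$.*

Let $\mathbb P_\lambda$ be the law tilted by $\prod_{a\le m}e^{\lambda\bar S_a(0)-\Lambda(\lambda)}$. Under it, the $U_\nu^a$ are still independent of each other and of the table, and the table keeps its law.

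**Lemma B.3.** *In the second situation of Lemma B.2, suppose that $s_a=t_a$ for $a\le m$. There is $c_d>0$ such that, if $0\le\lambda\le R^{c_d}$ and $\lambda\delta\le c_d\log R$, then*
$$
\Big|\mathbb E\Big[G(\mathbf S)\prod_{a\le m}e^{\lambda S(t_a)-\Lambda(\lambda)}\Big]-\mathbb E_\lambda G(\bar{\mathbf S})\Big|\le C_d(\|G\|_\infty+\operatorname{Lip}G)R^{-c_d}
$$
*for every Lipschitz function $G$ on $[-1,1]^d$.*

A single time $t\ge4$ is free for $R=\sqrt t$. So for $|v_\nu|\le|w_\nu|$, Lemma B.2 gives
$$
\mathbb Ee^{\mu S_v(t)}\le\exp\big(\Lambda(\mu)+C|\mu|t^{-\kappa/4}\big)\quad\text{if }\delta|\mu|\le\tfrac{\kappa}{20}\log t.\tag{3}
$$

*Proof of Theorem 3.1.* Set
$$
R=\exp(V^{3/2}),\qquad h=N^{-2},\qquad\mathcal G=h\mathbb Z\cap[R^2,xT_\epsilon].
$$
Let $\mathcal X$ be the set of *upcrossings*, meaning the $t\in\mathcal G$ with $S(t-h)<\epsilon\le S(t)$. We will show that $|\mathcal X|$ is asymptotically Poisson. A quantity is *negligible* if it is $O(N^{-K})$ for every $K$. All estimates are locally uniform in $\epsilon$.

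**Step 1: scales and early times.** Pairs with $|w_\nu|<b/N$ have total weight at most $b$. Hence, for $0<b<1$,
$$
(1-b)A(b\lambda/N)\le\epsilon=\sum_\nu|w_\nu|A(\lambda|w_\nu|)\le A(B\lambda/N).
$$
Taking $b=(1-\epsilon)/2$ shows that $\lambda\asymp N$. Since $\sum w_\nu^2\asymp1/N$, we have $\Lambda''\asymp1/N$ on $[0,\lambda]$. Therefore $J=\int_0^\lambda\mu\Lambda''(\mu)\,d\mu\asymp N$. Also $\lambda\delta=O(V)$, so Lemma B.3 applies.

Choose $t_0\ge4$ large. Lemma B.1 gives $\mathbb E\cos2\pi u\omega_\nu\le1/2$ for $|u|\ge t_0$. Using $1-\cos ny\le n^2(1-\cos y)$ with $n=\lceil t_0/|s|\rceil$, we obtain
$$
\mathbb E(1-\cos2\pi s\omega_\nu)\ge cs^2\qquad(|s|\le t_0).\tag{4}
$$
In particular $\mathbb E\omega_\nu^2\asymp1$. Thus $\bar\Omega\asymp1$ and $T_\epsilon\asymp e^J$.

Put $\Omega=\sum|w_\nu|A(\lambda|w_\nu|)\omega_\nu^2$. Call the table *regular* if
$$
\max_\nu|\omega_\nu|\le N^{1/100}\quad\text{and}\quad|\Omega-\bar\Omega|\le N^{-1/10}.
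$$
Irregular tables have negligible probability. For the first condition, use the bounded moments of $\omega_\nu$. For the second, truncate $\omega_\nu^2$ at $N^{1/50}$ and apply McDiarmid's inequality.

Let $\mu(t)=c_1V\min(\log t,V)$. Choose $c_1$ so small that (3) applies and $B\mu(t)/N\le\epsilon/8$. Since $\Lambda(\mu)\le B\mu^2/(4N)$ and $t_0$ is large,
$$
\mathbb Ee^{\mu(t)S_v(t)}\le e^{\epsilon\mu(t)/4}\quad(t\ge t_0),\qquad
\sum_{t\in h\mathbb Z\cap[t_0,R^3]}e^{-\epsilon\mu(t)/4}\ \text{ is negligible}.\tag{5}
$$
Consequently $S<\epsilon$ on $h\mathbb Z\cap[t_0,R^3]$, except with negligible probability.

**Step 2: free tuples.** We claim that for fixed $m$, uniformly over free tuples in $\mathcal G$,
$$
\mathbb P(t_1,\dots,t_m\in\mathcal X)=(1+o(1))(h/T_\epsilon)^m.\tag{6}
$$
Work under $\mathbb P_\lambda$, conditionally on a regular table. Let $X=\bar S_1(0)$ and $Y=\bar S_1'(0)$. Then
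$$
\bar S_1(-h)=X-hY+o(N^{-3}),\qquad|Y|\le2\pi N^{1/100}.\tag{7}
$$

The variable $X$ has mean $\epsilon$ and variance $\Lambda''(\lambda)$. The variable $NX$ is a sum of bounded independent terms, at least $N/(2B)$ of which have $N|w_\nu|\in[1/2,B]$. The characteristic functions of these terms are uniformly $O(|\xi|^{-1/2})$. Outside any neighborhood of $0$, their moduli are uniformly less than $1$. Fourier inversion therefore gives the local central limit theorem. In particular, the density of $X$ is $(1+o(1))(2\pi\Lambda''(\lambda))^{-1/2}$ on $[\epsilon-1/N,\epsilon+1/N]$.

Given the cosines $\cos2\pi U_\nu^1$, the signs of the sines are independent and fair. So $Y$ is conditionally a Rademacher sum with coefficients $O(N^{-0.99})$. Integration by parts gives $\mathbb E_\lambda\sin^22\pi U_\nu^1=A(\lambda|w_\nu|)/(\lambda|w_\nu|)$ for $w_\nu\neq0$. By Hoeffding's inequality, outside a negligible event the conditional variance of $Y$ is $(1+o(1))\sigma^2$, where
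$$
\sigma^2=4\pi^2\bar\Omega/\lambda\asymp1/N.
$$
Outside that event, the Berry–Esseen theorem shows that the conditional probability of $Y\ge\sigma u$ is $\bar\Phi(u)+o(1)$, where $\bar\Phi$ is the Gaussian tail. For $u\ge0$ this probability is also at most $e^{-u^2/3}$.

Since $N^{-3}=o(h\sigma)$, dominated convergence gives, for either choice of signs,
$$
\mathbb P_\lambda\big(\mp N^{-3}\le X-\epsilon\le hY\pm N^{-3}\,\big|\,\omega\big)
\sim\frac{h\sigma}{\sqrt{2\pi\Lambda''(\lambda)}}\int_0^\infty\bar\Phi(u)\,du=\frac{he^J}{T_\epsilon}.\tag{8}
$$
The right side is of order $N^{-2}$. On these events, $\lambda(X-\epsilon)=o(1)$.

Now bound the function $e^{-\lambda(y-\epsilon)}\mathbf 1\{y'<\epsilon\le y\}$ from above and below, using piecewise linear cutoffs of width $N^{-10}$. Apply Lemma B.3 to the $m$-fold products of these bounds, at the times $t_a$ and $t_a-h$. The error is negligible. The sums $\bar S_a$ are independent given the table, so (7) and (8) yield
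$$
e^{mJ}\,\mathbb P(t_1,\dots,t_m\in\mathcal X)\sim(he^J/T_\epsilon)^m.
$$
This proves (6).

**Step 3: one additional time.** Fix a free tuple $t=(t_1,\dots,t_m)$ in $\mathcal G$. Call $t'\in\mathcal G\setminus\{t_1,\dots,t_m\}$ *resonant* if $(t,t')$ is not free. There are at most $R^{C_m}=e^{o(N)}$ resonant times. We claim that, uniformly in $t$,
$$
e^{mJ}\sum_{t'\text{ resonant}}\mathbb P(t_1,\dots,t_m,t'\in\mathcal X)\quad\text{is negligible}.\tag{9}
$$

First suppose $|t'-t_a|\le N^{-1/10}$ for some $a$. Write these two times as $s<s'$. If both are upcrossings, then $s'\ge s+2h$ and
$$
S(s'-h)\le\min(S(s),S(s')).\tag{10}
$$
Under $\mathbb P_\lambda$, given a regular table, $\bar S_a''(0)$ has mean $-4\pi^2\Omega$ and independent summands of size $O(N^{-0.98})$. Moreover $|\bar S_a'''|\le CN^{3/100}$. So, outside a negligible event, $\bar S_a''\le-c$ on $[-N^{-1/10},N^{-1/10}]$. The stationary analogue of (10) then fails by at least $ch^2/2\gg N^{-10}$.

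When all $t_a$ are upcrossings, $\prod_ae^{\lambda S(t_a)-\Lambda(\lambda)}\ge e^{mJ}$. Apply Lemma B.3 to a cutoff of (10) of width $N^{-10}$. It shows that these $O(N^2)$ times contribute negligibly to (9).

For the remaining times we use Chernoff's bound, with parameter $\lambda$ at each $t_a$ and a parameter $\mu\in[0,N]$ at $t'$. By Lemma B.2, replacing $S$ by $\tilde S$ in this bound costs a factor $1+o(1)$.

Condition on the table, and tilt the independent variables $g_\nu$ by $\exp(\lambda\sum_a\tilde S(t_a))$. Expand each factor in its Bessel series. By (2) and freeness, the normalizer for the pair $\nu$ is $I_0(\lambda w_\nu)^m+O(1/R)$. Let $b(\omega)$ be the tilted mean of $\tilde S(t')$. Hoeffding's lemma gives
$$
e^{mJ}\,\mathbb P(t_1,\dots,t_m,t'\in\mathcal X)\le2\,\mathbb E\exp\big(\mu(b(\omega)-\epsilon)+B\mu^2/N\big).\tag{11}
$$

By freeness, at most one $n\in\mathbb Z^m$ satisfies both $|n|\le R/2$ and $|t'-n\cdot t|<R^2/2$. If it exists, put $s=t'-n\cdot t$. The same expansion gives
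$$
b(\omega)=\psi(s)\sum_\nu w_\nu\prod_a\frac{I_{n_a}(\lambda w_\nu)}{I_0(\lambda w_\nu)}\cos(2\pi s\omega_\nu)+O(1/R).
$$
If it does not exist, then $b(\omega)=O(1/R)$. All times are at least $R^2$, so $n$ is neither zero nor the negative of a coordinate vector. Three cases remain.

*(a) There is no such $n$, or $|n|\ge2$.* For $y>0$, the sequence $I_l(y)$ decreases in $l\ge0$. On bounded intervals, both $I_1/I_0$ and $I_2/I_1$ are at most $1-c$. Thus the Bessel product has modulus at most $(1-c)A(\lambda|w_\nu|)$, and $b(\omega)\le(1-c)\epsilon+o(1)$. Take $\mu$ to be a small multiple of $N$. Then (11) is $O(e^{-cN})$, which absorbs the number of resonant times.

In the other two cases $s=t'-t_a$ for some $a$, and
$$
b(\omega)=\psi(s)S_v(s)+O(1/R),\qquad v_\nu=|w_\nu|A(\lambda|w_\nu|).
$$

*(b) $|s|\ge t_0$.* Take $\mu=\mu(|s|)$, and apply (5) to the weights $\psi(s)v$. Then (11) is $O(e^{-\epsilon\mu(|s|)/4})$. The sum over $s$ is negligible by (5).

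*(c) $N^{-1/10}<|s|<t_0$.* Here $\psi(s)=1+O(1/R)$, and (4) gives $\mathbb ES_v(s)\le\epsilon-cs^2$. Take $\mu$ to be a small multiple of $Vs^2$ and use (1). Then (11) is $O(e^{-cVs^4})=O(e^{-cV^{1/5}})$. There are $O(N^2)$ such times.

This proves (9).

**Step 4: the Poisson limit.** Let $Z_m$ count the free $m$-subsets of $\mathcal X$. Let $D_m$ count the pairs consisting of such a subset and a point of $\mathcal X$ that is resonant for it.

We have $|\mathcal G|\sim xT_\epsilon/h\ge e^{cN}$, so almost all $m$-subsets of $\mathcal G$ are free. By (6) and (9),
$$
\mathbb EZ_m\to x^m/m!,\qquad\mathbb ED_m\to0.
$$
Singletons are free, so $Z_1=|\mathcal X|$ and the laws of $|\mathcal X|$ are tight. Counting extensions of a free subset gives
$$
(|\mathcal X|-m)Z_m=(m+1)Z_{m+1}+D_m.\tag{12}
$$
By induction, $Z_m=\binom{|\mathcal X|}{m}$ with probability tending to one.

Identity (12) also gives $\mathbb E[Z_m;|\mathcal X|>K]\le C_m/(K-m)$ for $K>m$. On the complementary event, $Z_m\le2^K$. So $Z_m$ is uniformly integrable. Every subsequential limit of $|\mathcal X|$ therefore has binomial moments $x^m/m!$, and hence is Poisson with mean $x$. Together with Step 1, this shows that
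$$
\mathbb P\big(S<\epsilon\text{ on }h\mathbb Z\cap[t_0,xT_\epsilon]\big)\to e^{-x}.\tag{13}
$$

The same limit holds at the levels $\epsilon\pm N^{-3/2}$. Indeed $dJ/d\epsilon=\lambda=O(N)$, so this change multiplies $T_\epsilon$ by $1+o(1)$.

For a regular table, $S$ varies by $o(N^{-3/2})$ on intervals of length $h$. Since $\alpha<1$, the gaps of $\{\Delta^\alpha\}$ beyond $R^2-1$ are smaller than $h$. Take $\Delta_0^\alpha\ge t_0+1$. Then, up to negligible events, $\{H_\epsilon^\alpha>xT_\epsilon\}$ lies between the events in (13) at the two perturbed levels. ∎

## C Proof of Theorem 3.2

It suffices to obtain error and failure probability $O(\tau)$ for $\tau<1/4$.

The function $M$ is concave and nondecreasing. Since $\Lambda(\lambda)\le\min(\lambda,\delta\lambda^2/4)$,
$$
0\le M(\ell)\le\min(1,\sqrt{\delta\ell}),\qquad M(\ell+\ell')\le M(\ell)+\sqrt{\delta\ell'}.\tag{14}
$$
Also $\Lambda(\lambda)/\lambda$ is increasing. So restricting the infimum to $\lambda\le\ell/\tau$ raises it by at most $\tau$.

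By Markov's inequality, there is $h=h(\tau)\le1$ such that $S$ is $(\tau/h)$-Lipschitz with probability at least $1-\tau$. Set $t_1=1$, and let $t_{n+1}$ be the first number $\Delta^\alpha$ that is at least $t_n+h$. Then $t_n\ge hn$, and every $\Delta^\alpha$ lies in some interval $[t_n,t_n+h)$. The number of $t_n\le L^\alpha$ is of order $L^{\min(\alpha,1)}$.

By (14), it is now enough to show the following for large $n_0$ and then small $\delta$. With probability $1-O(\tau)$,
$$
\max_{n_0\le n\le n_1}S(t_n)=M(\log n_1)+O(\tau)\quad\text{for all }n_1\ge n_0.\tag{15}
$$

*Upper bound.* Put $\ell=(1+\tau)\log n$. Choose $\lambda\le\ell/\tau$ with
$$
(\ell+\Lambda(\lambda))/\lambda\le M(\ell)+\tau\le M(\log n)+2\tau.
$$
For small $\delta$ and large $n$, estimate (3) applies to $\pm\lambda$. It gives
$$
\mathbb P\big(|S(t_n)|>M(\log n)+2\tau\big)\le Cn^{-1-\tau}.\tag{16}
$$
The sum over $n\ge n_0$ is at most $\tau$ when $n_0$ is large.

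*Lower bound.* Let $K\ge n_0$ be a power of two, and put $\ell=(1-2\tau)\log K$. Let $\lambda$ minimize $(\ell+\Lambda(\lambda))/\lambda$ on $(0,\ell/\tau]$, and put $y=\Lambda'(\lambda)$.

The derivative at the minimizer is nonpositive, so $\lambda y-\Lambda(\lambda)\le\ell$. At an interior minimizer equality holds, and then $y\ge M(\ell)$. At the endpoint, $y\ge\Lambda(\lambda)/\lambda\ge M(\ell)-\tau$. In both cases $y\ge M(\log K)-3\tau$.

Let $\chi$ be the trapezoidal cutoff supported on $[y-\tau^2,y+\tau^2]$ and equal to $1$ on the middle half. For $K\le n<2K$, put
$$
W_n=\chi(S(t_n))\,e^{\lambda S(t_n)-\Lambda(\lambda)}.
$$
Then $0\le W_n\le e^{\ell+\lambda\tau^2}\le K^{1-\tau}$. Since $\Lambda''\le\delta$, Chebyshev's inequality gives $b:=\mathbb E_\lambda\chi(\bar S_1(0))\ge1/2$ for small $\delta$.

Take $R=K^{\tau/10}$. For large $n_0$ and $\delta\le c\tau^2$, Lemma B.3 gives
$$
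\mathbb EW_n=b+O(K^{-c}),\qquad\mathbb EW_nW_{n'}=b^2+O(K^{-c})\quad\text{if }(t_n,t_{n'})\text{ is free}.
$$
Here the constants depend on $\tau$. For each $n$, at most $CR^4/h$ indices $n'$ give a pair that is not free. Hence
$$
\operatorname{Var}\Big(\frac1K\sum_{n=K}^{2K-1}W_n\Big)=O(K^{-c}+R^4K^{-\tau})=O(K^{-c'}).
$$
So with probability $1-O(K^{-c'})$, some $n\in[K,2K)$ has $S(t_n)\ge M(\log K)-4\tau$. These failure probabilities sum to at most $\tau$ when $n_0$ is large.

For $n_1\ge4n_0$, choose $K$ with $2K\le n_1<4K$ and use (14). For $n_1<4n_0$, we have $M(\log n_1)\le\tau$ when $\delta$ is small, and (16) supplies both bounds. This proves (15). ∎

## D Proof of Corollary 3.3

Draw $\nu$ with probability $|w_\nu|$. Then $\log(1/|w_\nu|)/\log V$ converges in law to the sum of two independent uniform variables on $[0,1]$. Call its distribution function $F$.

The function $y^{-1}\log I_0(y)$ increases from $0$ to $1$. Therefore
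$$
\Lambda(V^s)/V^s\to F(s)\qquad(0<s<2).
$$
Choosing $\lambda=V^{s'}$ and letting $s'\downarrow s$ gives $\limsup M(V^s)\le F(s)$. Conversely, $(V^s+\Lambda(\lambda))/\lambda$ is at least $1$ for $\lambda\le V^s$, and at least $\Lambda(V^s)/V^s$ otherwise. Thus $M(V^s)\to F(s)$.

Since $\delta=O(1/\log V)$, Theorem 3.2 applies for every $\tau$, with a starting distance that depends on $\tau$. By Lemma B.1 and (1), the finitely many distances between $\Delta_0$ and that starting distance contain no return, with probability tending to one. Hence $\log\log H_\epsilon/\log V\to F^{-1}(\epsilon)$, which is the stated value. ∎

## E Proof of Lemma B.1

Since $\phi$ is non-separable, there are coordinates $\xi$ of $q$ and $\zeta$ of $k$ with $\Psi=\partial_\xi\partial_\zeta\phi\not\equiv0$. For some $\gamma>0$,
$$
\mathbb P(|\Psi(q_i,k_j)|\le s)\le Cs^\gamma.\tag{17}
$$
For an analytic function on a ball, this is the standard sublevel estimate given by Weierstrass preparation. For a nonzero constant it is trivial. A polynomial of degree $l\ge1$ has a nonzero constant directional derivative of order $l$. Its sublevel set therefore has volume $O(s^{1/l})$ in every unit cube, and we sum these bounds against the decaying density.

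We may assume $|u|\ge1$. Let $X$ be the vector of all coordinates of tokens $i$ and $j$, with density $\rho$. Divide the $(\xi,\zeta)$-plane into squares of side $h=|u|^{-2/5}$. Let $X^*$ be obtained from $X$ by moving $(\xi,\zeta)$ to the center of its square.

In the integral, replace $\rho(X)$ by $\rho(X^*)$. Also replace $\phi$ by its quadratic Taylor polynomial in $(\xi,\zeta)$ at $X^*$. The total error is $O(h+|u|h^3)=O(|u|^{-1/5})$.

Fix the other coordinates and one square. Then $F$ depends only on $\xi$, and $G$ only on $\zeta$. They absorb every term of the Taylor polynomial except the mixed one. By Plancherel's theorem, the integral over the square satisfies
$$
\Big|\iint F(\xi)G(\zeta)\,\mathbf e\big(u\Psi(X^*)\xi\zeta\big)\,d\xi\,d\zeta\Big|\le h\,|u\Psi(X^*)|^{-1/2}.
$$
When $|\Psi(X^*)|\ge|u|^{-1/10}$, this is at most $h^2|u|^{-1/20}$. Such squares contribute $O(|u|^{-1/20})$ in total.

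Finally, $\mathbb E|\Psi(X)-\Psi(X^*)|\le Ch$. By (17) and Markov's inequality, the remaining squares have total mass $O(|u|^{-\gamma/10}+h|u|^{1/10})$. We may therefore take $\kappa=\min(\gamma/10,1/20)$. ∎

## F Proof of Lemma B.2

Write $e^{z\cdot\mathbf S}=\prod_\nu f_\nu(\omega_\nu)$, where
$$
f_\nu(\omega)=\sum_{n\in\mathbb Z^d}c_{\nu,n}\,\mathbf e((n\cdot s)\omega),\qquad c_{\nu,n}=\prod_bI_{n_b}(z_bw_\nu).
$$
Apply Cauchy–Schwarz and Parseval to $e^{y\cos2\pi x}$ and its first two derivatives. This gives
$$
\sum_l|I_l(y)|\le C(1+|y|)e^{|\operatorname{Re}y|},\qquad
\sum_l|l\,I_l(y)|\le C|y|(1+|y|)e^{|\operatorname{Re}y|}.
$$
Put $x=|\operatorname{Re}z|$. Since $|w_\nu|\le\delta$,
$$
\Gamma_\nu:=\sum_n|n|\,|c_{\nu,n}|\le C_d|w_\nu|\,|z|(1+\delta|z|)^de^{x|w_\nu|}.\tag{18}
$$

Averaging over $g_\nu$ replaces $f_\nu$ by a function $\tilde f_\nu$ whose $n$-th coefficient is multiplied by $\psi(n\cdot s)$. Order the pairs. Let $P_l$ be the expected product after the first $l$ factors have been replaced, so that
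$$
P_0=\mathbb Ee^{z\cdot\mathbf S},\qquad P_N=\mathbb Ee^{z\cdot\tilde{\mathbf S}}.
$$
Let $P_l^+$ be the same expectation with $\operatorname{Re}z$ in place of $z$. The factor of $P_l^+$ indexed by $\nu$ takes values in $[e^{-x|w_\nu|},e^{x|w_\nu|}]$. It dominates the modulus of the corresponding factor of $P_l$.

Suppose step $l$ replaces $\nu=(i,j)$. Call a pair *adjacent* if it contains $i$ or $j$. Adjacent pairs have total weight at most $2\delta$. Condition on all tokens other than $i$ and $j$, which fixes the non-adjacent factors.

No pair except $\nu$ involves both $q_i$ and $k_j$. So the product of the other adjacent factors is $e^{x(2\delta-|w_\nu|)}FG$, with $F,G$ as in Lemma B.1. By (2), $|1-\psi(u)|\,|u|^{-\kappa}\le CR^{-\kappa}$ for all $u\ne0$, and $\psi(0)=1$. Applying Lemma B.1 term by term gives
$$
\big|\mathbb E[(f_\nu-\tilde f_\nu)(\omega_\nu)FG]\big|\le C\Gamma_\nu R^{-\kappa}.\tag{19}
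$$

The expected modulus of the product of the non-adjacent factors is at most $e^{2\delta x}P_l^+$. Combining this with (18) and (19), we obtain
$$
|P_{l-1}-P_l|\le\eta|w_\nu|P_l^+.
$$
The same argument for $\operatorname{Re}z$ gives $P_{l-1}^+\le(1+\eta|w_\nu|)P_l^+$. Summing over $l$,
$$
|P_0-P_N|\le\Big(\prod_\nu(1+\eta|w_\nu|)-1\Big)P_N^+\le(e^\eta-1)P_N^+.
$$

For the stationary sums, put $\bar n_a=\sum_{b:a(b)=a}n_b$, so that $n\cdot s=\bar n\cdot t+n\cdot u$. Averaging over the $U_\nu^a$ gives a function $\bar f_\nu$ that keeps exactly the terms of $f_\nu$ with $\bar n=0$. We claim that
$$
|\psi(n\cdot s)-\mathbf 1\{\bar n=0\}|\le C|n|/R.
$$
This is trivial if $|n|>R$. If $\bar n=0$, it follows from (2) and $|n\cdot s|\le|n|$. In the remaining case freeness gives $|n\cdot s|\ge R^2-R$, and (2) applies again.

Thus $\|\tilde f_\nu-\bar f_\nu\|_\infty\le C\Gamma_\nu/R$. So (19) also holds with $\bar f_\nu$ in place of $\tilde f_\nu$, and the replacement argument is unchanged. ∎

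## G Proof of Lemma B.3

Put $c=c_d=\kappa/(8d+3)$ and $K=\lceil R^{2c}\rceil$. Extend $G$ by reflection to a function with period $4$ in each coordinate. Its product Fejér mean of degree $K$ approximates it uniformly within $C_d\operatorname{Lip}(G)(\log K)/K$. This mean has $O(K^d)$ coefficients, each of modulus at most $\|G\|_\infty$.

Apply the stationary form of Lemma B.2 to each character, with real part $\lambda$ in the first $m$ coordinates and $0$ in the others. Then $|z|\le C_dK$, and
$$
\eta\le C_dK^{d+1}R^{4dc-\kappa}\le C_d.
$$
After division by $e^{m\Lambda(\lambda)}$, each character contributes an error $O(\eta\|G\|_\infty)$. The total is
$$
O\big(\|G\|_\infty K^{2d+1}R^{4dc-\kappa}\big)=O\big(\|G\|_\infty R^{-c}\big).
$$
The trivial character shows that $\mathbb E\prod_ae^{\lambda S(t_a)-\Lambda(\lambda)}$ is bounded. Hence the Fejér approximation adds an error $O(\operatorname{Lip}(G)R^{-c})$. ∎
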